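# LIPSCHITZ NEAR-OPTIMAL CONTROLS: SHARP BOUNDS IN THE ACCURACY AND THE STATE DIMENSION

Claude

*Autonomous unpublished manuscript*

This paper determines how large the Lipschitz bound of an ε-optimal control has to be. We consider autonomous, finite-horizon problems in $R^d$ without state or endpoint constraints. The control set is compact and convex, of any dimension, and the data and their state derivatives obey fixed Lipschitz bounds in Euclidean norms. For $d\ge2$ and small ε, the worst-case Lipschitz bound is of order $\min\{\varepsilon^{-1},(d/\varepsilon)^{1/2}\}$ when the dynamics are affine and the running cost is convex in the control. It is of order $\min\{\varepsilon^{-2},d^{1/2}\varepsilon^{-3/2}\}$ in general. The lower bounds come from explicit examples, and the upper bounds match them up to factors independent of ε and $d$. These results delimit the range of Zhou's pointwise near-maximum condition.

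*Key words.* Near-optimal control, Lipschitz control, lower bound, state dimension, Hamiltonian, relaxed control.

**1. Introduction.** A control is ε-optimal if its cost exceeds the infimum by at most ε. One reason to settle for such controls is that they can be more regular than optimal ones, which may jump or fail to exist. Zhou (1995) proved that every ε-optimal control nearly maximizes the Hamiltonian in an integral sense. In Zhou (1996, Theorem 4.3) this became a pointwise statement, with error of order $\sqrt\varepsilon$, for controls that are Lipschitz in time. The constant there may depend on the Lipschitz bound, and Remark 4.2 of that paper argues that the hypothesis costs little because Lipschitz near-optimal controls are generally available. How large must their Lipschitz bound be? Does the answer depend on the dimension of the state?

We answer both questions for autonomous problems with a compact convex control set, under Zhou's smoothness assumptions read in Euclidean norms. Put

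$$\Lambda=\Lambda(\varepsilon,d)=\min\{1/\varepsilon,\ \sqrt{d/\varepsilon}\}.\tag{1.1}$$

For $d\ge2$ and small ε, we construct a problem, affine in the control, in which every Lipschitz ε-optimal control has Lipschitz bound at least $c\Lambda$. In a second problem, whose cost is not convex in the control, the bound is at least $c\Lambda/\varepsilon$. We then show that neither lower bound can be raised. Thus the exponent of ε changes when $d$ reaches $1/\varepsilon$. For problems affine in the control, the smallest error that the pointwise theorem can guarantee through the Lipschitz bound is, in the worst case, of order $\min\{1,(d\varepsilon)^{1/4}\}$. In the second problem its conclusion fails by a fixed amount for every continuous ε-optimal control.

The closest earlier work concerns step controls and controls of bounded variation. Rounding a relaxed control with finitely many values gives an error of first order in the mesh (Sager, Bock and Diehl 2012), and Kirches, Lenders and Manns (2020) found the sharp dependence of the sum-up rounding error on the number of values. Veliov (1997, 2010) and Krastanov and Veliov (2010) obtained higher orders for control-affine systems under conditions on the vector fields. Caponigro, Ghezzi, Piccoli and Trélat (2018) gave rates for total variation regularization under assumptions on controllability and on the switching times. Our contribution is the dependence on the dimension. To our knowledge, earlier work contains neither a lower bound on the Lipschitz constant that grows with $d$, nor an upper bound matching one.

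Several of our tools have earlier sources. The expansion in §2 uses the integration by parts of Goh (1966), and §4 develops his observation that optimality restricts the area swept by a variation. The counting of inversions in §3 is modelled on the monotonicity test of Ergün et al. (2000), and Example 3.2 is a vector form of the classical Bolza example. The jump process in §5 is of the type used for sampling by Michel, Durmus and Sénécal (2020) and Wu and Robert (2020). Balancing vectors with a stationary random process is an idea found in Liu, Sah and Sawhney (2022).

The paper is arranged as follows. §2 fixes the classes of problems and expands the cost. §3 contains the examples and the lower bounds. In §4 we compare the cost with the Hamiltonian near an optimal trajectory, and in §5 we deduce the matching upper bounds. §6 returns to the pointwise condition, and §7 closes with some remarks.

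**2. Preliminaries.** We consider the problem

$$\text{minimize}\quad J(u)=\int_0^1L(x(t),u(t))\,dt+h(x(1)),\tag{2.1}$$

$$\text{subject to}\quad \dot x(t)=f(x(t),u(t)),\qquad x(0)=y\in R^d,\tag{2.2}$$

over measurable $u:[0,1]\to\Gamma\subset R^m$. The infimum is denoted by $V$, and the Hamiltonian is $H(x,u,\psi)=-\psi\cdot f(x,u)-L(x,u)$.

DEFINITION 2.1. A control $u$ is *ε-optimal* if $J(u)\le V+\varepsilon$. It has *Lipschitz bound* $K$ if $|u(t)-u(s)|\le K|t-s|$ for all $s,t$. It is a *step control with $N$ steps* if it is constant on each of $N$ intervals partitioning $[0,1]$.

*Notation.* Vectors carry the Euclidean norm and matrices the operator norm. (Zhou uses the sum norm; the distinction matters because we track $d$.) We write $\mathbf 1=(1,\dots,1)$, and $\Delta_k$ is the simplex in $R^k$ with vertices $e_1,\dots,e_k$. For a curve $w$ we put $\|w\|^2=|w(1)|^2+\int_0^1|w|^2dt$. The constants $c,C_1,C_2,\dots$, and those implied by $O(\cdot)$, depend only on the constant $C$ below. In particular, they do not depend on $d$, $m$ or ε.

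*Assumptions.* We fix $C$, larger than an absolute constant required by the examples.

(A1) For $\rho=f,L$, the function $\rho$ is continuously differentiable in $x$, $|\rho(x,u)|\le C(1+|x|)$, and
$$|\rho(x,u)-\rho(x',u')|+|\rho_x(x,u)-\rho_x(x',u')|\le C(|x-x'|+|u-u'|).$$

(A2) The function $h$ satisfies the same conditions, without $u$.

(A3) $\Gamma$ is compact and convex, $\operatorname{diam}\Gamma\le C$, and $|y|\le C$.

DEFINITION 2.2. $\mathcal P_d$ is the class of problems with state dimension $d$, and any $m$, that satisfy (A1)–(A3). $\mathcal A_d$ is the subclass in which $f$ is affine and $L$ is convex in $u$.

A *relaxed control* is a measurable family $\nu=(\nu_t)$ of probability measures on Γ. We write $f(x,\nu_t)=\int f(x,u)\,\nu_t(du)$, and likewise for other functions of $u$. This defines the state and the cost $J(\nu)$. The adjoint function solves
$$\dot\psi=H_x(x,\nu_t,\psi),\qquad\psi(1)=h_x(x(1)).$$
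By Gronwall's inequality, states and adjoint functions are bounded and Lipschitz, with bounds $O(1)$.

We use the following standard facts (Warga 1972). The minimum of $J$ over relaxed controls is attained and equals $V$. A minimizer $\bar\mu$, with state $\bar x$ and adjoint ψ, satisfies
$$H(\bar x(t),\bar\mu_t,\psi(t))=M(t):=\max_{u\in\Gamma}H(\bar x(t),u,\psi(t))\quad\text{for a.e. }t.\tag{2.3}$$

For the moment, let $\bar\mu$ be any relaxed control, with state $\bar x$ and adjoint ψ. Define
$$X(t,u)=\big(f(\bar x(t),u),\,H_x(\bar x(t),u,\psi(t))\big)\in R^d\times R^d.$$
This function is bounded and Lipschitz in $(t,u)$, with bounds $O(1)$. For another relaxed control ν, put
$$G(\nu)=\int_0^1[H(\bar x,\bar\mu_t,\psi)-H(\bar x,\nu_t,\psi)]\,dt,\qquad w_\nu(t)=\int_0^t[X(r,\nu_r)-X(r,\bar\mu_r)]\,dr.$$
For $w=(w_1,w_2)$ and $w'=(w_1',w_2')$ in $R^d\times R^d$, let $B(w,w')=-w_1\cdot w_2'$. For a Lipschitz curve $w$, let $Q(w)=\int_0^1B(w,\dot w)\,dt$.

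LEMMA 2.1. $J(\nu)-J(\bar\mu)=G(\nu)+Q(w_\nu)+O(\|w_\nu\|^2)$.

PROOF. Let $x$ be the state for ν, and write $w=w_\nu$, $\xi=x-\bar x$ and $\zeta=\xi-w_1$. Then $\zeta(0)=0$ and $|\dot\zeta|\le C|\xi|\le C(|\zeta|+|w_1|)$. Hence $\sup|\zeta|$, $\|\xi\|$ and $(\int|\dot\zeta|^2)^{1/2}$ are all $O(\|w\|)$.

Expand $h$ at $\bar x(1)$ and write $\psi(1)\cdot\xi(1)$ as the integral of its derivative. This gives
$$\begin{aligned}J(\nu)-J(\bar\mu)&=\int_0^1[H(\bar x,\bar\mu_t,\psi)-H(x,\nu_t,\psi)+H_x(\bar x,\bar\mu_t,\psi)\cdot\xi]\,dt+O(|\xi(1)|^2)\\&=G(\nu)-\int_0^1\dot w_2\cdot\xi\,dt+O(\|\xi\|^2).\end{aligned}$$
Finally, $-\int\dot w_2\cdot w_1=Q(w)$, and
$$\int_0^1\dot w_2\cdot\zeta\,dt=w_2(1)\cdot\zeta(1)-\int_0^1w_2\cdot\dot\zeta\,dt=O(\|w\|^2).\qquad\square$$

**3. Lower bounds.** Both examples are built on $\Delta_k$, $k\ge2$. We first show that a Lipschitz curve which stays mostly near the vertices cannot change vertex often.

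LEMMA 3.1. *Let $p:[0,1]\to\Delta_k$ have Lipschitz bound $K$, and put $\beta=\int_0^1(1-|p|^2)\,dt$. Then there is a step function $\iota:[0,1]\to\{1,\dots,k\}$, with $N\le1+8K\beta$ steps, such that*
$$\int_0^1\big(1-p_{\iota(t)}(t)\big)\,dt\le4\beta.\tag{3.1}$$
*If instead $p$ has $N$ steps, then (3.1) holds for some ι with the same steps.*

PROOF. Note that $|p|^2\le\max_ip_i$. For a step function $p$, let ι select a largest coordinate.

In the Lipschitz case, consider the closed sets $A_i=\{t:p_i(t)\ge3/4\}$. Any two of them are at distance at least $1/(2K)$. On $A_i$ we have $1-p_i\le1-|p|^2$. Outside their union we have $1<4(1-|p|^2)$, so the complement of the union has measure at most $4\beta$.

Let $\iota(t)$ be the index of a nearest $A_i$, or a constant if all of them are empty. Then (3.1) holds. The index changes only in those complementary intervals whose endpoints lie in different sets, and once in each. There are at most $8K\beta$ such intervals. □

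In the examples $y=0$ and all trajectories stay in the unit ball. To meet the global bounds in (A1)–(A2), replace $x$ in $L$ and $h$ by $\chi(|x|^2)x$, where χ is a fixed smooth compactly supported function equal to 1 on $[0,2]$. No cost changes, and the resulting bounds are independent of $k$.

EXAMPLE 3.1. There are $k$ jobs, each needing $1/k$ units of work, and work done out of order is penalized. For $p\in\Delta_k$, put
$$q_i(p)=\sum_{j<i}\frac{p_j}{i-j},\qquad i=1,\dots,k.$$
The control is $u=(p,q)\in\Gamma=\{(p,q(p)):p\in\Delta_k\}$, and
$$f(x,u)=p,\qquad L(x,u)=x\cdot q,\qquad h(x)=|x-\mathbf 1/k|^2.$$
Since $|q(e_j)|^2\le\pi^2/6$, the diameter of Γ is bounded independently of $k$. The problem therefore belongs to $\mathcal A_k$. Its cost is
$$J(u)=\sum_{j<i}\frac1{i-j}\iint_{s<t}p_i(s)p_j(t)\,ds\,dt+|x(1)-\mathbf 1/k|^2.\tag{3.2}$$
Doing the jobs one after another in increasing order costs nothing, so $V=0$.

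THEOREM 3.1. *Let $k\ge2$ and $0<k\varepsilon\le2^{-12}$. In Example 3.1, any Lipschitz bound of an ε-optimal control satisfies*
$$K\ge\frac1{160}\sqrt{k/\varepsilon}.$$
*Moreover, every ε-optimal step control has at least $k/2$ steps.*

PROOF. Let $u$ be ε-optimal and put $\alpha_i=x_i(1)=\int_0^1p_i\,dt$. Both terms in (3.2) are at most ε. We estimate $\beta=2\int_0^1\sum_{i<j}p_ip_j\,dt$, treating adjacent and nonadjacent pairs separately.

For adjacent pairs, put $c_i=\int_0^1p_ip_{i+1}\,dt$. Both $p_i$ and $p_{i+1}$ dominate their product, so
$$\iint_{s<t}p_{i+1}(s)p_i(t)\,ds\,dt\ge c_i^2/2.$$
Hence $\sum c_i^2\le2\varepsilon$, and
$$\sum_ic_i\le\sqrt{2k\varepsilon}.\tag{3.3}$$

For nonadjacent pairs, define
$$D_i(t)=\sum_{l<i}\frac1{i-l}\int_t^1p_l\,ds+\sum_{l>i}\frac1{l-i}\int_0^tp_l\,ds.$$
Then $\int_0^1\sum_ip_iD_i\,dt$ is twice the first term of (3.2), so it is at most $2\varepsilon$. If $i<l<j$, the work on job $l$ before time $t$ is counted in $D_i(t)$, and the work after $t$ is counted in $D_j(t)$. Therefore
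$$D_i(t)+D_j(t)\ge\frac1{j-i-1}\sum_{i<l<j}\alpha_l,\qquad j\ge i+2.\tag{3.4}$$

Call $i$ *bad* if the right side of (3.4) is less than $1/(2k)$ for some $j\ge i+2$. The mean of $(\alpha_l-1/k)^2$ over the corresponding block $\{i+1,\dots,j-1\}$ then exceeds $1/(4k^2)$. Choose such a block for the smallest bad $i$, then for the smallest bad $i$ with $i+1$ not yet covered, and so on. The chosen blocks are disjoint and cover $i+1$ for every bad $i$. So the number $b$ of bad indices is at most $4k^2\varepsilon$, and
$$\sum_{i\text{ bad}}\alpha_i\le b/k+\sqrt{b\varepsilon}\le6k\varepsilon.$$
By (3.4),
$$\sum_{j\ge i+2}p_ip_j\le\sum_{i\text{ bad}}p_i+2k\sum_{i<j}p_ip_j(D_i+D_j)\le\sum_{i\text{ bad}}p_i+2k\sum_ip_iD_i.$$
The integral of the right side is at most $10k\varepsilon$. Together with (3.3), this yields
$$\beta\le20k\varepsilon+2\sqrt{2k\varepsilon}\le4\sqrt{k\varepsilon}\le1/16.$$

Now let $u$ be Lipschitz or a step control. Take ι from Lemma 3.1, and let $S$ be its range. By (3.1),
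$$\frac34\le1-4\beta\le\sum_{i\in S}\alpha_i\le\frac{|S|}k+\sqrt{k\varepsilon}\le\frac{|S|}k+\frac1{64}.$$
Thus $N\ge|S|\ge47k/64$, which proves the assertion on step controls. Since $k\ge2$, it also gives $N-1\ge k/5$. In the Lipschitz case we conclude that $k/5\le8K\beta\le32K\sqrt{k\varepsilon}$. □

REMARK 3.1. The weights $1/(i-j)$ serve two purposes. They are square summable, which keeps the data bounded as $k$ grows. They also decay slowly enough for (3.4) to hold, which prevents a control from slowing its transitions by working on distant jobs simultaneously.

EXAMPLE 3.2. Let $\Gamma=\Delta_k$, $h=0$, and
$$f(x,u)=u-\mathbf 1/k,\qquad L(x,u)=|x|^2+1-|u|^2.$$
This problem belongs to $\mathcal P_k$. Cycling rapidly through the vertices shows that $V=0$.

THEOREM 3.2. *Let $k\ge2$ and $0<k\varepsilon\le2^{-12}$, and let $u$ be ε-optimal in Example 3.2.*

(i) *If $u$ has $N$ steps, then $N\ge2^{-6}\sqrt{k/\varepsilon}$.*

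(ii) *If $u$ has Lipschitz bound $K$, then $K\ge2^{-10}k^{1/2}\varepsilon^{-3/2}$.*

(iii) *If $u$ is continuous, with state $x$ and adjoint ψ, then on some interval of positive length*
$$H(x(t),u(t),\psi(t))<\max_{v\in\Gamma}H(x(t),v,\psi(t))-1/4.$$

PROOF. We have $\int_0^1|x|^2dt\le\varepsilon$ and $\beta=\int_0^1(1-|u|^2)\,dt\le\varepsilon$. Suppose ι has $N$ steps and satisfies (3.1) with $p=u$. We shall bound $N$ from below.

Let $O_j$ be the interior of $\{t\in[0,1]:\iota(t)\ne j\}$. The sets $O_1,\dots,O_k$ have total measure $k-1$, and at most $N+k$ components in all. Put
$$\ell=\frac k{8(N+k)},\qquad\varphi_j(t)=\min\{\ell,\operatorname{dist}(t,R\setminus O_j)\}.$$
The parts of the $O_j$ on which $\varphi_j<\ell$ have total measure at most $2\ell(N+k)=k/4$. Hence
$$\sum_j\int_0^1\dot\varphi_j^2\,dt\le\frac k4,\qquad\sum_j\int_0^1\varphi_j\,dt\ge\ell\Big(k-1-\frac k4\Big)\ge\frac{\ell k}4.$$
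Each $\varphi_j$ vanishes at 0, at 1, and wherever $\iota=j$. Integration by parts and (3.1) give
$$\frac{\sqrt{k\varepsilon}}2\ge\sum_j\int_0^1\dot\varphi_jx_j\,dt=\sum_j\int_0^1\varphi_j\Big(\frac1k-u_j\Big)dt\ge\frac\ell4-4\varepsilon\ell\ge\frac\ell8.$$
It follows that $N+k\ge2^{-5}\sqrt{k/\varepsilon}$. Our hypothesis says that $k\le2^{-6}\sqrt{k/\varepsilon}$, so
$$N\ge2^{-6}\sqrt{k/\varepsilon}\ge k\ge2.\tag{3.5}$$

Lemma 3.1 now gives (i). It also gives (ii), because $8K\varepsilon\ge N-1\ge N/2$.

For (iii), suppose that $\max_iu_i\ge3/4$ at all times. By continuity, the same coordinate is then always the largest, and (3.1) holds with $N=1$. This contradicts (3.5). So $\max_iu_i<3/4$ on some interval, and there
$$\sum_iu_iH(x,e_i,\psi)-H(x,u,\psi)=1-|u|^2>1/4.\qquad\square$$

COROLLARY 3.1. *Let $d\ge2$ and $0<\varepsilon\le2^{-13}$. There is a problem in $\mathcal A_d$ whose Lipschitz ε-optimal controls all have $K\ge c\Lambda$. There is a problem in $\mathcal P_d$ whose Lipschitz ε-optimal controls all have $K\ge c\Lambda/\varepsilon$, and whose ε-optimal step controls all have at least $c\Lambda$ steps.*

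PROOF. Take $k=\min\{d,\lfloor2^{-12}/\varepsilon\rfloor\}$, and add $d-k$ idle state coordinates to the examples. Then $k\ge2$ and $\sqrt{k/\varepsilon}\ge2^{-7}\Lambda$. □

REMARK 3.2. For fixed $d$, the same two problems serve for every $\varepsilon\le2^{-12}/d$. The bounds also apply, up to constants, to feedback controls that are Lipschitz in $(t,x)$ and ε-optimal from the one initial state $y$. Indeed, such a feedback with bound $K$ generates an open-loop control with bound $O(K)$.

**4. Cost and Hamiltonian near an optimal trajectory.** From here to the end of §5, $\bar\mu$ is an optimal relaxed control of a problem in $\mathcal P_d$. Thus $J(\bar\mu)=V$, and $G\ge0$ by (2.3).

The difficulty in Lemma 2.1 is the term $Q(w)$, whose obvious bound is only of first order in $\sup|w|$. We control it by using a variation with a random time-dependent weight, chosen to multiply $Q$ by a prescribed factor. To match §3, the mean square displacement this causes must be at most linear in the dimension.

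LEMMA 4.1. *Let $\eta:[0,1]\to R^n$ be Lipschitz, with $\eta(0)=0$ and $|\eta|\le1$. For either choice of sign, there are a random function $\theta:[0,1]\to[-1,1]$ and a random Lipschitz curve $Z$ such that $\dot Z=\theta\dot\eta$ and, for every $t$,*
$$E\theta(t)=0,\qquad E[\theta(t)Z(t)]=\pm3\eta(t),\qquad E|Z(t)|^2\le90n.$$

PROOF. Let γ be the standard Gaussian density on $R^n$, and let $a=\pm1/27$. With $\eta=\eta(t)$, define
$$P(t,\xi)=\gamma(\xi)\big[1+a-ae^{|\eta|^2/2}\cos(\eta\cdot\xi)\big],\qquad F(t,\xi)=a\gamma(\xi)e^{|\eta|^2/2}\sin(\eta\cdot\xi).$$
The bracket lies in $[0.9,1.1]$, and $\int\gamma(\xi)\cos(\eta\cdot\xi)\,d\xi=e^{-|\eta|^2/2}$. So $P(t,\cdot)$ is a probability density. Differentiation gives
$$\dot\eta\cdot\nabla F=a\gamma e^{|\eta|^2/2}\big[(\dot\eta\cdot\eta)\cos(\eta\cdot\xi)-(\dot\eta\cdot\xi)\sin(\eta\cdot\xi)\big]=-\partial_tP.$$
Put $r=F/P$. Then $|r|\le1/9$, the function $r$ is Lipschitz in ξ uniformly in $t$, and $\partial_tP+\operatorname{div}(Pr\dot\eta)=0$.

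For a bounded vector field that is uniformly Lipschitz in space, a weakly continuous curve of probability measures solving the continuity equation is the image of its initial value under the flow (Ambrosio, Gigli and Savaré 2008, §8.1). Hence, if $\dot\xi=r(t,\xi)\dot\eta$ and $\xi(0)$ has density $P(0,\cdot)$, then $\xi(t)$ has density $P(t,\cdot)$. Consequently,
$$E\,r(t,\xi(t))=\int F\,d\xi=0,\qquad E[r(t,\xi(t))\xi(t)]=\int F\xi\,d\xi=a\eta(t),\qquad E|\xi(t)|^2\le1.1n.$$
The middle equality is Gaussian integration by parts. Take $\theta(t)=9r(t,\xi(t))$ and $Z=9\xi$. □

THEOREM 4.1. *Let ν be a relaxed control and $\sigma=\sup_t|w_\nu(t)|$. Then*
$$\tfrac12G(\nu)-C_1d\sigma^2\le J(\nu)-V\le2G(\nu)+C_1d\sigma^2.\tag{4.1}$$

PROOF. If $\sigma=0$, this follows from Lemma 2.1. Otherwise write $w=w_\nu$ and apply Lemma 4.1 to $\eta=w/\sigma$, with $n=2d$. Consider the random relaxed control
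$$\nu'_t=\bar\mu_t+\tfrac12(1+\theta(t))(\nu_t-\bar\mu_t).$$
It satisfies $EG(\nu')=G(\nu)/2$ and $w_{\nu'}=(w+v)/2$, where $v=\sigma(Z-Z(0))$. We have $E\dot v=0$ and $E\|v\|^2=O(d\sigma^2)$. Moreover,
$$EQ(v)=\sigma^2\int_0^1B(E[\theta Z],\dot\eta)\,dt-\sigma^2EB(Z(0),Z(1)-Z(0))=\pm3Q(w)+O(d\sigma^2).$$
The mixed terms in $Q(w+v)$ have mean zero. By optimality and Lemma 2.1,
$$0\le EJ(\nu')-V=\tfrac12G(\nu)+\tfrac14(1\pm3)Q(w)+O(d\sigma^2).$$
The two signs give
$$-\tfrac12G(\nu)-O(d\sigma^2)\le Q(w)\le G(\nu)+O(d\sigma^2).$$
Substituting in Lemma 2.1 for ν proves (4.1). □

We apply this to time shifts. Extend $\bar\mu$ to $[-1,0)$ by a constant control that maximizes $H(\bar x(0),\cdot,\psi(0))$, and to $(1,2]$ by one that maximizes $H(\bar x(1),\cdot,\psi(1))$. Extend $\bar x$ and ψ by their differential equations. For $|s|\le1$, let $\mu^s_t=\bar\mu_{t+s}$. Put
$$R(\tau)=\min\{\tau,d\tau^2\}.$$

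LEMMA 4.2. $\sup_t|w_{\mu^s}(t)|=O(|s|)$ *and* $G(\mu^s)=O(R(|s|))$.

PROOF. The first bound follows from a change of variable, since $X$ is bounded and Lipschitz in time.

Next we show that $J(\mu^s)-V=O(s^2)$. Let $x$ solve the state equation on $[s,1+s]$, with control $\bar\mu$ and $x(s)=y$. Since the problem is autonomous,
$$J(\mu^s)=\int_s^{1+s}L(x,\bar\mu_t)\,dt+h(x(1+s)).$$
The difference $\xi=x-\bar x$ is $O(|s|)$. The adjoint equation gives
$$\frac d{dt}(\psi\cdot\xi)+L(x,\bar\mu_t)-L(\bar x,\bar\mu_t)=O(s^2).$$
We also have
$$\xi(s)=-\int_0^sf(\bar x,\bar\mu_t)\,dt,$$
$$h(x(1+s))=h(\bar x(1))+\psi(1)\cdot\Big(\xi(1+s)+\int_1^{1+s}f(\bar x,\bar\mu_t)\,dt\Big)+O(s^2).$$
Combining these, and using the Lipschitz continuity of ψ, we obtain
$$\begin{aligned}J(\mu^s)-V&=\int_0^sH(\bar x,\bar\mu_t,\psi)\,dt-\int_1^{1+s}H(\bar x,\bar\mu_t,\psi)\,dt+O(s^2)\\&=s(M(0)-M(1))+O(s^2).\end{aligned}$$
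The last step uses (2.3) and the choice of the extension. The left side is nonnegative for both signs of $s$, so $M(0)=M(1)$ and $J(\mu^s)-V=O(s^2)$.

The left inequality in (4.1) now gives $G(\mu^s)=O(ds^2)$. Lemma 2.1 gives $G(\mu^s)=O(|s|)$, because $Q(w_{\mu^s})=O(|s|)$. □

LEMMA 4.3. *Let $1/\tau$ be a positive integer, and divide $[0,1]$ into intervals $I_j$ of length τ. Let ν be either of the averages*
$$\text{(a)}\ \ \nu_t=\frac1\tau\int_t^{t+\tau}\bar\mu_s\,ds,\qquad\qquad\text{(b)}\ \ \nu_t=\frac1\tau\int_{I_j}\bar\mu_s\,ds\quad(t\in I_j).$$
*Then $\sup|w_\nu|=O(\tau)$ and $J(\nu)-V=O(R(\tau))$.*

PROOF. In case (a), $w_\nu$ is an average of the curves $w_{\mu^s}$, $0\le s\le\tau$. In case (b), freezing the time argument of $X$ shows that each complete interval $I_j$ contributes $O(\tau^2)$ to $w_\nu$, while an incomplete one contributes $O(\tau)$. This proves the first assertion.

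In both cases $\nu_t\le\tau^{-1}\int_{-\tau}^\tau\mu_t^s\,ds$ as measures. Since $M(t)-H(\bar x(t),u,\psi(t))\ge0$ for every $u$, we get
$$G(\nu)\le\frac1\tau\int_{-\tau}^\tau G(\mu^s)\,ds=O(R(\tau)).$$
The right inequality in (4.1) gives $J(\nu)-V=O(d\tau^2)$, and Lemma 2.1 gives $J(\nu)-V=O(\tau)$. □

**5. Upper bounds.** Let $0<\varepsilon\le1$. For any $A\ge1$, the definition (1.1) shows that
$$\tau=1/\lceil A\Lambda\rceil\quad\text{satisfies}\quad R(\tau)\le\varepsilon/A.\tag{5.1}$$

THEOREM 5.1. *Every problem in $\mathcal A_d$ has an ε-optimal control with Lipschitz bound $C_2\Lambda$.*

PROOF. Take ν from Lemma 4.3(a), and let $u(t)$ be the barycenter of $\nu_t$. This is a moving average of a Γ-valued function, so it has Lipschitz bound $C/\tau$. Because $f$ is affine in the control, $u$ and ν have the same state. Because $L$ is convex in the control, $J(u)\le J(\nu)$. Now use (5.1) with $A$ sufficiently large. □

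Without convexity, ν must be replaced by a control that switches. Independent sampling gives a squared tracking error of order τ, which suffices when $d\tau\ge1$. For smaller $d$, we let the accumulated error decide when to switch.

LEMMA 5.1. *Let ν equal a finitely supported measure $\nu^j$ on each $I_j$. There is a random step control $u$, with expected number of steps $O(1/\tau)$, such that $u(t)$ has law $\nu_t$ for every $t$ and $v=w_u-w_\nu$ satisfies*
$$E\|v\|^2+|EQ(v)|=O(R(\tau)).$$

PROOF. Put $e(t,u)=X(t,u)-X(t,\nu_t)$. This function is $O(1)$ and has mean zero under $\nu_t$, and $\dot v=e(t,u(t))$.

Suppose first that $d\tau\ge1$. Give $u$ a constant value on each $I_j$, drawn independently from $\nu^j$. Then $v(t)$ is a sum of at most $1/\tau$ independent centered vectors of size $O(\tau)$, so $E|v(t)|^2=O(\tau)$. For $t\in I_j$, the value of $v$ at the left end of $I_j$ is independent of $\dot v(t)$ and differs from $v(t)$ by $O(\tau)$. Hence $EB(v(t),\dot v(t))=O(\tau)$.

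Suppose now that $d\tau<1$. On $R^{2d}$, take the probability density
$$g(z)=\prod_{i=1}^{2d}\frac1{\pi\tau\cosh(z_i/\tau)},$$
and put
$$\lambda(t,z,u)=-\nabla\log g(z)\cdot e(t,u)=\frac1\tau\sum_i\tanh(z_i/\tau)\,e_i(t,u),$$
where $e_i(t,u)$ denotes a coordinate of $e(t,u)$. Since λ has mean zero under $\nu_t$, its positive and negative parts $\lambda^\pm$ have a common mean $\bar\lambda(t,z)$.

Define a process $(Z(t),u(t))$ as follows. The point $Z(0)$ has density $g$, and $\dot Z=e(t,u(t))$. At the beginning of each $I_j$, draw $u$ from $\nu^j$, independently of the past. Within $I_j$, let $u$ jump to $u'$ at the rate
$$\frac{\lambda^+(t,Z,u)\,\lambda^-(t,Z,u')\,\nu^j(u')}{\bar\lambda(t,Z)},$$
understood as zero when $\bar\lambda=0$. The total jump rate is $\lambda^+$, which is bounded, so $u$ is almost surely a step control.

Suppressing $t$ and $z$, the forward equation on $I_j$ is
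$$\partial_tP(u)+e(u)\cdot\nabla P(u)=-\lambda^+(u)P(u)+\frac{\lambda^-(u)\nu^j(u)}{\bar\lambda}\sum_{u'}\lambda^+(u')P(u').$$
For $P(u)=g\,\nu^j(u)$, both sides equal $-\lambda(u)g\,\nu^j(u)$. The law of the process is the unique solution of this equation in integrated form: apply Duhamel's formula along the translations generated by $e$, and then Gronwall's inequality in total variation, using the boundedness of the rates. By induction on $j$, the pair $(Z(t),u(t))$ therefore has law $g\otimes\nu_t$ at every time.

Under $g$, the variables $\tanh(z_i/\tau)$ are independent, centered and bounded by 1. Hence
$$E\lambda^+\le(E\lambda^2)^{1/2}\le\sup|e|/\tau,$$
and the expected number of steps is $O(1/\tau)$. Also $E|Z(t)|^2=O(d\tau^2)$. Since $Z(t)$ and $u(t)$ are independent, $EB(Z(t),\dot Z(t))=0$. Finally $v=Z-Z(0)$, so $E\|v\|^2=O(d\tau^2)$ and
$$EQ(v)=-EB(Z(0),Z(1)-Z(0))=O(d\tau^2).\qquad\square$$

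THEOREM 5.2. *Every problem in $\mathcal P_d$ has an ε-optimal step control with at most $C_3\Lambda$ steps, and an ε-optimal control with Lipschitz bound $C_4\Lambda/\varepsilon$.*

PROOF. Take ν from Lemma 4.3(b), and move its mass to nearest points of a finite $\tau^2$-net of Γ. This changes $J(\nu)$ and $w_\nu$ by $O(\tau^2)$, so the conclusions of that lemma persist.

Let $u$ be given by Lemma 5.1. Then $EG(u)=G(\nu)$. Since $E\dot v=0$, we also have $EQ(w_u)=Q(w_\nu)+EQ(v)$. Applying Lemma 2.1 to $u$ and to ν gives
$$EJ(u)-V=J(\nu)-V+O(R(\tau))=O(R(\tau)).$$
Both $J(u)-V$ and the number of steps are nonnegative. By Markov's inequality, in some realization each is at most three times its mean. By (5.1), we obtain an $(\varepsilon/2)$-optimal control $u$ with $N\le C_3\Lambda$ steps.

Extend $u$ past time 1 by its last value, and put $u_\delta(t)=\delta^{-1}\int_t^{t+\delta}u\,ds$. This control takes values in Γ and has Lipschitz bound $C/\delta$. It differs from $u$ on a set of measure at most $N\delta$, so $J(u_\delta)-J(u)=O(N\delta)$. Take δ to be a sufficiently small constant multiple of $\varepsilon/N$. □

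For a problem $P$, let $K(P,\varepsilon)$ be the infimum of the Lipschitz bounds of its ε-optimal controls. Let $N(P,\varepsilon)$ be the least number of steps of an ε-optimal step control. Corollary 3.1 and Theorems 5.1 and 5.2 combine to give the main result.

THEOREM 5.3. *For $d\ge2$ and $0<\varepsilon\le2^{-13}$,*
$$\sup_{P\in\mathcal A_d}K(P,\varepsilon)\asymp\min\{\varepsilon^{-1},\,d^{1/2}\varepsilon^{-1/2}\},\qquad\sup_{P\in\mathcal P_d}K(P,\varepsilon)\asymp\min\{\varepsilon^{-2},\,d^{1/2}\varepsilon^{-3/2}\},$$
*and $\sup_{P\in\mathcal P_d}N(P,\varepsilon)\asymp\Lambda(\varepsilon,d)$. Here $\asymp$ means that the ratio lies between two positive constants depending only on $C$.*

REMARK 5.1. Time-dependent data satisfying (A1) jointly in $(t,x)$ are covered by adding time to the state. Mere Lipschitz dependence on $t$ is not enough. Take $f=h=0$, $\Gamma=[-1,1]$ and $L=\omega^{-1}\sin(\omega t)\,u$, where ω is a positive multiple of $2\pi$. Then $V=-2/(\pi\omega)$, whereas integration by parts gives $J(u)\ge-(2+K)/\omega^2$ for a control with Lipschitz bound $K$. For $\varepsilon=1/(\pi\omega)$, this forces $K\ge1/(\pi^2\varepsilon)-2$ already when $d=1$.

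**6. The pointwise near-maximum condition.** We now make explicit the constant in Zhou (1996, Theorem 4.3).

THEOREM 6.1. *Consider a problem in $\mathcal P_d$. If $u$ is ε-optimal with Lipschitz bound $K$, state $x$ and adjoint ψ, then for every $t$,*
$$\max_{v\in\Gamma}H(x(t),v,\psi(t))-H(x(t),u(t),\psi(t))\le C_5\sqrt{(1+K)\varepsilon}.\tag{6.1}$$
*For any $K\ge1$ and $\varepsilon>0$, there are a problem in $\mathcal A_1$ and such a control for which the left side reaches $\min\{1,\sqrt{2K\varepsilon}\}$.*

PROOF. Let $g>0$ be the left side at $t_0$, and let $v$ be a maximizer there. Note that $g=O(1)$. The function
$$t\mapsto H(x(t),v,\psi(t))-H(x(t),u(t),\psi(t))$$
has Lipschitz bound $O(1+K)$. For sufficiently small $c$, it is therefore at least $g/2$ on a subinterval of $[0,1]$ of length $\ell=cg/(1+K)$.

Replace $u$ by $v$ on that interval, and apply Lemma 2.1 with $u$ as the reference control. Here $w=O(\ell)$ and $\dot w$ vanishes off the interval, so $Q(w)=O(\ell^2)$. Thus, decreasing $c$ if necessary,
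$$-\varepsilon\le-g\ell/2+O(\ell^2)\le-g\ell/4.$$
This proves (6.1).

For the last assertion, take $f=h=0$, $L=u$, $\Gamma=[0,1]$ and $u(t)=\max\{g-Kt,0\}$, with $g=\min\{1,\sqrt{2K\varepsilon}\}$. The cost is $g^2/(2K)\le\varepsilon$, and the left side of (6.1) equals $g$ at $t=0$. □

REMARK 6.1. Let $d\ge2$ and $\varepsilon\le2^{-13}$. In $\mathcal A_d$, Theorem 5.1 provides a control for which the right side of (6.1) is $O(\min\{1,(d\varepsilon)^{1/4}\})$. By Corollary 3.1, there is a problem in which no ε-optimal control makes it of smaller order. So (6.1) is informative throughout $\mathcal A_d$ exactly when $d\varepsilon$ is small. This limits what can be deduced from the Lipschitz bound; a particular control may have a smaller defect. In $\mathcal P_d$ the obstruction is stronger, since Theorem 3.2(iii) rules out a small pointwise defect for every continuous ε-optimal control.

**7. Concluding remarks.** Lipschitz near-optimal controls exist for all the problems considered here, but their Lipschitz bounds are governed by the dimension as well as the accuracy. The rates $\varepsilon^{-1/2}$ and $\varepsilon^{-3/2}$ valid in a fixed dimension carry a factor $\sqrt d$ that cannot be reduced. Once $d$ reaches $1/\varepsilon$, they give way to $\varepsilon^{-1}$ and $\varepsilon^{-2}$.

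Our examples use a control dimension comparable to $\min\{d,1/\varepsilon\}$, and we have not determined the joint dependence on $d$ and $m$. The dependence on $d$ refers to Euclidean bounds on the data and may differ for other norms. The upper bounds concern open-loop controls from a given initial state, and their proof uses the freedom to vary the control without regard to constraints on the state. Finding the corresponding orders under endpoint or state constraints would need further ideas.
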